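# How Many Rounds Does the Best of Both Distortion Worlds Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gkatzelis, Latifian and Shah showed that a single voting rule, given full rankings of $m$ alternatives, can be near-optimal for metric and utilitarian distortion at once. They asked what this costs in communication. We study elections with $R$ adaptive rounds. In each round, every agent answers a deterministic question about her ranking with $\mathrm{polylog}(m)$ bits. Questions may differ between agents, and the outcome is a lottery.

In this model each objective alone is easy. Random Dictatorship has metric distortion at most 3, and the uniform lottery has utilitarian distortion at most $m$. The latter is optimal up to logarithmic factors for polylogarithmically many rounds.

We prove that no constant number of rounds matches both of these trivial rules. For every fixed $R\ge3$, the best utilitarian distortion compatible with constant metric distortion is $m^{1+\Theta(1/R)}$, in the worst case over the number of agents. Reaching $\tilde O(m)$ takes $\Theta(\log m/\log\log m)$ rounds.

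## 1 Introduction

A voting rule sees rankings, but it is judged by the cardinal preferences behind them. Its *distortion* is the worst-case ratio between the quality of its outcome and that of the best alternative [PR06]. There are two standard models of these preferences.

- In the *utilitarian* world, every agent has nonnegative utilities that sum to one, and we maximize the total utility.
- In the *metric* world, agents and alternatives are points of a metric space, and we minimize the total distance.

A designer may not know which world she is in. Gkatzelis, Latifian and Shah [GLS23] showed that with full rankings she need not know: their Truncated Harmonic rule has metric distortion $3+\varepsilon$ and utilitarian distortion $\tilde O(\sqrt m)$. They also showed that the two objectives conflict when agents report only a few top choices. Their paper ends by asking whether better elicitation methods change this picture.

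One might expect the conflict to disappear in an interactive election. After a first round, the organizer could ask different agents about different alternatives, and check each agent's claims against the others'. We show that interaction does remove the conflict for short ballots, but only slowly.

| Rule | Rounds | Bits per agent per round | Metric | Utilitarian |
|---|---|---|---|---|
| Uniform lottery | 0 | 0 | Unbounded | $\le m$ |
| Random Dictatorship | 1 | $O(\log m)$ | $\le3$ | $\Theta(m^{3/2})$ |
| Truncated Harmonic | 1 | $O(m\log m)$ | $3+\varepsilon$ | $\tilde O(\sqrt m)$ |
| **Panel Refinement** | fixed $R\ge3$ | $O(\log^2m)$ | $3+\varepsilon$ | $\tilde O(m^{1+8/R})$ |
| **Every protocol** | fixed $R$ | $\mathrm{polylog}(m)$ | if $O(1)$ | then $\tilde\Omega(m^{1+1/(200R)})$ |

*Table 1: Distortion with deterministic ordinal ballots, for constant $\varepsilon$. The last two rows are new.*

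### 1.1 Our Results

An $(R,b)$-protocol has $R$ rounds and collects $b$ bits from each agent in each round. Ballots are deterministic functions of rankings, and only the final choice is random.

**A lower bound.** Our main result, Theorem 2, concerns $n=m^2$ agents and assumes that $\lfloor m^{1/(100R)}\rfloor\ge\max\{256,b,R,\ln m\}$. It shows that metric distortion $D$ forces utilitarian distortion
$$\Omega\!\left(\frac{m^{1+1/(200R)}}{D\,b\,R^2}\right).$$
The questions may be arbitrary, adaptive and agent-specific. For fixed $R$, constant $D$ and polylogarithmic $b$, such a protocol is thus polynomially worse in the utilitarian world than ignoring the ballots.

**A protocol with the same dependence on $R$.** For every $n$ and every $R\ge3$, Theorem 1 gives an $(R,O(R\log^2m))$-protocol with metric distortion $3+\varepsilon$ and utilitarian distortion $O(m^{1+8/R}R^2\log m/\varepsilon)$.

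Together these determine, up to a constant factor, how many rounds of polylogarithmic ballots are needed for constant metric and $\tilde O(m)$ utilitarian distortion (Corollary 1). The constants $1/200$ and $8$ do not match, and we have not optimized them.

### 1.2 Related Work

With full rankings, the optimal randomized utilitarian distortion is $\Theta(\sqrt m)$ [BCH+15, EKPS22]. Random Dictatorship has metric distortion at most 3 [AP17] and utilitarian distortion $\Theta(m^{3/2})$ [EFLS23].

Communication has been studied in each world separately. Mandal et al. [MPSW19, MSW20] showed that utilitarian distortion $d$ takes $\tilde\Theta(m/d)$ bits per agent under deterministic elicitation. Kempe [Kem20] proved metric lower bounds for one-round rules with a deterministic outcome. Chen, Cheng and Wang [CCW26] trade rounds against communication for such rules, in the same blackboard model as ours.

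The closest result is the joint lower bound of [GLS23], which applies to one round of top-$t$ ballots. We know of no earlier joint lower bound that allows interaction.

Our proofs borrow several ideas.

- Our protocol discards alternatives that an agent ranks below a reference point, as Truncated Harmonic does. Its analysis resembles expander decoding [SS96].
- Lemma 4 uses the biased metrics of Charikar and Ramakrishnan [CR22].
- Lemma 5 compares local and long-range noise, in the spirit of metric cotype [MN08].
- Lemma 6 is a form of Talagrand's concentration inequality [Tal95].
- Lemma 7 uses pinning [Mon08, RT12], which Blanc and Valiant [BV24] also apply to subsamples.
- Lemma 10 hides a common alternative, as in the set-disjointness arguments of [MSW20].

We prove all of these lemmas in the form we need.

## 2 Preliminaries

Let $\mathcal N$ be a set of $n$ agents and $\mathcal A$ a set of $m\ge2$ alternatives. Agent $i$ has a ranking $\sigma_i$, in which alternative $Y$ has rank $r_i(Y)$. We write $Y\succeq_iY'$ if $r_i(Y)\le r_i(Y')$. For a lottery $p$ and a set $B$, we write $p(B)$ for the probability of $B$. Let $H_m$ be the $m$-th harmonic number.

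**Protocols.** In each round of an $(R,b)$-protocol, every agent receives a *ballot*, which is a function from rankings to $\{0,1\}^b$. The ballot may depend on her identity and on everyone's earlier answers. All agents answer simultaneously. After round $R$, the protocol outputs a lottery $p$ determined by the transcript.

Given a transcript, the *class* of an agent is the set of rankings consistent with her answers. Every profile that takes one ranking from each class produces that same transcript, and hence the same $p$.

### 2.1 Metric Framework

A pseudometric $d$ on $\mathcal N\cup\mathcal A$ is consistent with a profile if $Y\succeq_iY'$ implies $d(i,Y)\le d(i,Y')$. Let $\mathsf{SC}(Y)=\sum_id(i,Y)$. A protocol has metric distortion at most $D$ if $\mathbb E_{Y\sim p}\,\mathsf{SC}(Y)\le D\min_Y\mathsf{SC}(Y)$ for all profiles and consistent pseudometrics.

### 2.2 Utilitarian Framework

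A consistent utility function $u_i$ is nonnegative, sums to one, and is nonincreasing along $\sigma_i$. In particular, $u_i(Y)\le1/r_i(Y)$. Let $\mathsf{SW}(Y)=\sum_iu_i(Y)$ and $\mathsf{SW}(p)=\mathbb E_{Y\sim p}\,\mathsf{SW}(Y)$. The utilitarian distortion is the supremum of $\max_Y\mathsf{SW}(Y)/\mathsf{SW}(p)$ over all profiles and consistent utilities.

## 3 An Interactive Voting Rule

The uniform lottery fails in the metric world because some alternatives may be far from everyone. Our protocol finds a set of alternatives that are not too far on average and that carry much of the utility. It does so by asking small panels of agents for the rank of each alternative, and then repeatedly correcting overestimates.

Fix $R\ge3$ and $\varepsilon\in(0,1]$, and set
$$J=\lfloor(R-1)/2\rfloor\ge R/4,\qquad\theta=\lfloor m^{1/J}\rfloor+1,\qquad m_\ell=m/\theta^\ell,\qquad g=\lceil32JH_m\rceil.$$
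Random Dictatorship has utilitarian distortion at most $n$, because $\sum_i\max_Yu_i(Y)\ge\max_Y\mathsf{SW}(Y)$. If $n<2^{13}\theta^2m\ln m$, we simply run it, and it meets the bounds of Theorem 1 below. So assume that $n\ge2^{13}\theta^2m\ln m$.

For stage $\ell\in\{1,\dots,J\}$, let $w_\ell=\lfloor n/(128\theta m_{\ell-1})\rfloor\ge n/(256\theta m_{\ell-1})$. A *panel* is a list of $w_\ell$ agents. Given a set $B$ of alternatives, an entry in their panels is *shared* if its agent occurs more than once in those panels.

**Lemma 1.** For each stage $\ell$, one can assign a panel to every alternative so that the following holds. If $|B|\le m_{\ell-1}$, then at most $m_\ell/2$ members of $B$ have $w_\ell/4$ or more shared entries.

*Proof.* Choose all entries independently and uniformly. Put $w=w_\ell$ and $\gamma=1/(16\theta)$, so that $\gamma w\ge2\ln m$.

Let $|B|=a\le m_{\ell-1}$. Each of the $aw$ entries repeats an earlier one with conditional probability at most $aw/n\le\gamma/8$. So at least $\gamma aw$ repeats occur with probability at most $(e/8)^{\gamma aw}\le m^{-2a}$. By a union bound, some assignment avoids this for every nonempty $B$. Then at most $2\gamma aw$ entries are shared, so at most $8\gamma a\le m_\ell/2$ members have $w/4$ or more of them. ∎

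We fix these panels in advance. The *window* of an agent in a stage is the set of alternatives whose panels contain her.

**Definition 1 (Panel Refinement).** In the first round, every agent also reports her top choice. Let $q$ be the resulting Random Dictatorship lottery. Every alternative starts with label $L_0(Y)=m$. Stage $\ell=1,\dots,J$ has two rounds.

1. For each label that occurs in her window, every agent names her favorite alternative with that label in the window, and reports its rank. Let $\rho_\ell(Y)$ be the $\lceil w_\ell/2\rceil$-th smallest rank reported for $Y$, or $\infty$ if there are too few reports. Put $L'_\ell=\min\{L_{\ell-1},\rho_\ell\}$.
2. Let $F_i$ be the distribution function of $L'_\ell(Y)$ when $Y$ has probability $1/(H_mr_i(Y))$. For each $a=1,\dots,g$, agent $i$ reports the least $K$ with $F_i(K)\ge a/g$. The *breakpoints* are 1 and the $n$-th, $2n$-th, …, $gn$-th smallest reports. Round $L'_\ell$ down to a breakpoint to obtain $L_\ell$.

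Let $A_i=\{Y:q(\{Y':Y\succeq_iY'\})\ge1/2\}$. In a last round, agent $i$ reports $K_i=\max_{Y\in A_i}L_J(Y)$. Let $K$ be the $\lceil3n/4\rceil$-th smallest of these reports, and put
$$\mathcal C=\{Y:\min\{m,\rho_1(Y),\dots,\rho_J(Y)\}\le K\},\qquad\Gamma=12+4096J\theta^2+1024J(g+1)\theta.$$
With $\zeta=\varepsilon/\Gamma$, give probability $\zeta/m$ to each member of $\mathcal C$, and distribute the remaining probability according to $q$.

**Theorem 1.** For all $n$, all $R\ge3$ and all $\varepsilon\in(0,1]$, there is an $(R,O(R\log^2m))$-protocol with metric distortion at most $3+\varepsilon$ and utilitarian distortion $O(m^{1+8/R}R^2\log m/\varepsilon)$.

Panel Refinement uses $2J+1\le R$ rounds. At most $g+1$ labels exist at any time, which gives the bound on the bits. We prove the two guarantees in turn.

### 3.1 Metric Distortion Guarantees

Fix a consistent metric and an optimal alternative $X^*$. Write $x_Y=d(Y,X^*)$, $d_i=d(i,X^*)$ and $o=\frac1n\sum_id_i$. Let $x_{(1)}\le\dots\le x_{(m)}$ be the sorted values of $x$. The triangle inequality gives
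$$Y\succeq_iY'\ \Longrightarrow\ x_Y\le x_{Y'}+2d_i.\tag{1}$$
If $r_i(Y)=r$, then some $Y'\preceq_iY$ has $x_{Y'}\le x_{(r)}$, and some $Y'\succeq_iY$ has $x_{Y'}\ge x_{(r)}$. Hence
$$|x_Y-x_{(r_i(Y))}|\le2d_i.\tag{2}$$
Applying (1) to top choices, with $Y'=X^*$, gives $\mathbb E_{Y\sim q}\,x_Y\le2o$. Put $\tau=4096\theta^2o$.

**Lemma 2.** Every alternative $Y$ satisfies $x_{(L_J(Y))}\le x_Y+J\tau$.

*Proof.* Let $B_\ell=\{Y:x_{(L_\ell(Y))}>x_Y+\ell\tau\}$. Labels never increase, so $B_\ell\subseteq B_{\ell-1}$. We show by induction that $|B_\ell|\le m_\ell$. This suffices, since $m_J<1$.

Apply Lemma 1 to $B_{\ell-1}$. Call agent $i$ an *outlier* if $2d_i>\tau$. There are at most $n/(2048\theta^2)$ outliers. So at most $4n/(2048\theta^2w_\ell)\le m_\ell/2$ members of $B_{\ell-1}$ have $w_\ell/4$ or more unshared entries that are outliers. Therefore all but $m_\ell$ members of $B_{\ell-1}$ have more than $w_\ell/2$ unshared entries that are not outliers.

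Suppose that such a member $Y$ lies in $B_\ell$, and let $i$ be one of those entries. Any other $Y'$ in her window with $L_{\ell-1}(Y')=L_{\ell-1}(Y)$ lies outside $B_{\ell-1}$. Thus
$$x_{Y'}\ge x_{(L_{\ell-1}(Y))}-(\ell-1)\tau>x_Y+\tau.$$
By (1), agent $i$ names $Y$. By (2), she reports a rank $r$ with $x_{(r)}\le x_Y+\tau$. More than $w_\ell/2$ agents do this, so $x_{(\rho_\ell(Y))}\le x_Y+\tau$. This contradicts $Y\in B_\ell$. ∎

More than $n/4$ agents have $K_i\ge K$, so one of them has $d_i\le4o$. She ranks each $Y\in A_i$ weakly above a set of $q$-mass at least $1/2$, and this set contains some $Y'$ with $x_{Y'}\le4o$. So $x_Y\le12o$ on $A_i$, and Lemma 2 gives $x_{(K)}\le12o+J\tau$.

If $K=m$, every $Y$ has $x_Y\le x_{(K)}$. Otherwise, each $Y\in\mathcal C$ was named in some stage $\ell$, with rank at most $K$, by at least $w_\ell/2$ agents. By (2), $x_Y-x_{(K)}$ is at most $4/w_\ell$ times the sum of their values $d_i$. An agent names at most $g+1$ alternatives per stage. In both cases,
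$$\frac1m\sum_{Y\in\mathcal C}x_Y\le x_{(K)}+\sum_{\ell=1}^J\frac{4(g+1)no}{m\,w_\ell}\le\Gamma o.$$
Since $\mathsf{SC}(Y)\le n(o+x_Y)$, the expected social cost is at most $n(o+2o+\zeta\Gamma o)=(3+\varepsilon)no$.

### 3.2 Utilitarian Distortion Guarantees

Call $Y$ *lost* if $L_J(Y)\le K$ but $Y\notin\mathcal C$.

**Lemma 3.** We have $\frac1n\sum_i\sum_{Y\text{ lost}}1/r_i(Y)\le1/16$.

*Proof.* A lost alternative has $L_\ell(Y)\le K<L'_\ell(Y)$ in some stage $\ell$. Then $L'_\ell(Y)$ lies strictly between the two consecutive breakpoints around $K$. Fewer than $n$ of the $gn$ reports lie strictly between them.

Agent $i$ makes exactly $\lfloor gF_i(v)\rfloor$ reports that are at most $v$, for every $v$. So the average of the distributions $F_i$ gives this open interval probability at most $2/g$. Summing over the stages bounds the quantity in the lemma by $2JH_m/g\le1/16$. ∎

By Markov's inequality, at least $5n/8$ agents have both $K_i\le K$ and total utility at most $1/2$ for lost alternatives. For such an agent, every member of $A_i\setminus\mathcal C$ is lost. So she has total utility at least $1/2$ on $\mathcal C\cup(\mathcal A\setminus A_i)$.

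If $Y\notin A_i$, more than half of the mass of $q$ is ranked above $Y$. Her expected utility under $q$ is therefore at least $\frac1{2m}\sum_{Y\notin A_i}u_i(Y)$. As $\zeta\le1/4$, her expected utility under the output is at least $\zeta/(2m)$.

No alternative has welfare above $n$. So the distortion is $O(m/\zeta)=O(mJ^2\theta^2\log m/\varepsilon)$, and $\theta^2\le4m^{8/R}$. This completes the proof of Theorem 1. ∎

## 4 A Lower Bound for Few Rounds

**Theorem 2.** Let $n=m^2$, and suppose that $G=\lfloor m^{1/(100R)}\rfloor\ge\max\{256,b,R,\ln m\}$. Every $(R,b)$-protocol with metric distortion at most $D$ has utilitarian distortion $\Omega\big(m^{1+1/(200R)}/(DbR^2)\big)$, with an absolute implied constant.

We describe a randomized adversary who answers for the agents. Her transcript will have two explanations.

- In the metric explanation, most of the alternatives that she has not yet revealed are far away. The protocol can give them little probability.
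- In the utilitarian explanation, most agents derive almost all of their utility from those unrevealed alternatives. The protocol's welfare is then far below $n/m$.

Meanwhile, a small group of agents hides a good alternative. The difficulty is that the protocol can ask where the agents' favorites are. In every round the adversary must therefore move the favorites to a sparser set, without contradicting her earlier answers.

### 4.1 The Construction

Set $\lambda=1/G$, $\delta=1/(4G)$, $\beta=G^{-9}$, $h=4G^4$, $k=G^{17R+7}$ and $t=6bR$. For $0\le j\le R$, set
$$s_j=jG^3,\qquad z_j=G^{17(R-j)}\Big\lfloor\frac m{G^{17R+1}}\Big\rfloor,\qquad\phi_j=\frac{40k}m\big((1-\delta)^2\beta\big)^{-j}.$$
We have $(1-\delta)^{2R}\ge1/2$, so $\phi_jm\le G^{26R+8}$. We also have $z_j\ge G^{83R-2}$. It follows that $\phi_j\le1$ and
$$z_0\le\frac mG,\qquad\phi_R\beta^R\le\frac{80k}m,\qquad(\phi_jm)^2\le\lambda^2z_j,\qquad\frac{s_R}{z_Rk}\le\frac\lambda m.\tag{3}$$
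We write $V[q]$ for a random subset of $V$ that contains each element independently with probability $q$.

**Depths.** Every alternative $Y$ has a *depth* $x_Y\in[0,1]$.

- A set $\mathcal H$ of $\lfloor m/2\rfloor$ alternatives has depth $1/2$.
- Another $k+1$ alternatives, the *anchors*, have depth 0.
- The rest form the *pool* $U_0$ and have independent depths. Each is *inactive*, with depth 1, with probability $1/2$. Otherwise it is *active*. An active depth equals 0 with probability $1/2$, and is otherwise uniform on $\{0,1/h,\dots,(h-1)/h\}$.

The adversary herself sees $x$ only gradually. In round $j$, once the ballots are fixed, each active member of $U_{j-1}$ is independently revealed to her, with its depth, with probability $1-\beta$. Let $U_j$ be the pool alternatives that remain unrevealed.

Her answers will depend on $x$ only through what has been revealed. So, given the history up to round $j$, the depths in $U_j$ are independent and identically distributed. Each is active with odds $\beta^j:1$.

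**Agents.** There are $n_1=\lceil n\sqrt\lambda\rceil$ *planters*. Planter $i$ receives an independent uniformly random $t$-element set $S_i\subseteq\mathcal H$. The other $n_2\ge n/2$ agents form the *majority*.

For a ranking $\sigma$ and $y\in[0,1]^{\mathcal A}$, define the *largest inversion*
$$\operatorname{inv}(\sigma,y)=\max\{y_Y-y_{Y'}:Y\succeq_\sigma Y'\}\in[0,1].$$
It changes by at most $2\|y-y'\|_\infty$ when $y$ is replaced by $y'$.

**Lemma 4.** Suppose that $\min_Yy_Y=0$. If the protocol outputs $p$ on a profile $(\sigma_i)$, then $\sum_Yp(Y)y_Y\le\frac Dn\sum_i\operatorname{inv}(\sigma_i,y)$.

*Proof.* Put $e_i=\operatorname{inv}(\sigma_i,y)$ and $d(i,Y)=e_i/2+\min_{Y'\preceq_iY}y_{Y'}$. These distances are consistent with the profile, and
$$\max\{e_i/2,\;y_Y-e_i/2\}\le d(i,Y)\le y_Y+e_i/2.$$
Hence $d(i,Y)\le d(i,Y')+d(i',Y')+d(i',Y)$ for all $i,i',Y,Y'$. So shortest paths extend $d$ to a pseudometric.

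An alternative with $y_Y=0$ has social cost $\sum_ie_i/2$. The lottery $p$ has expected cost at least $n\sum_Yp(Y)y_Y-\sum_ie_i/2$. The claim follows from $(D+1)/2\le D$. ∎

**The potential.** Let $T(\sigma)$ be the set of the top $k$ alternatives of $\sigma$. For a set $C$ of rankings and sets $Z,P$ of alternatives, define
$$c_s(C;x,Z,P)=\min\Big(\{1\}\cup\big\{\operatorname{inv}(\sigma,x):\sigma\in C,\ T(\sigma)\cap Z=\emptyset,\ |T(\sigma)\setminus P|\le s\big\}\Big).$$
This cost is small if the agent can nearly follow the depths while her favorites avoid $Z$ and lie in $P$, up to $s$ exceptions.

Some anchor is always outside $T(\sigma)$. So if $\operatorname{inv}(\sigma,x)<1$, then $T(\sigma)$ contains no inactive alternative. Consequently,
$$\text{for }P\subseteq U_0,\text{ the cost depends on }P\text{ only through its active members.}\tag{4}$$

Let $C_i^j$ be the class of agent $i$ after round $j$. Our potential is
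$$\Psi_j(x)=\max_{|Z|\le z_j}\ \frac1{n_2}\sum_{i\in\text{majority}}\ \mathbb E_{P\sim U_j[\phi_j]}\ c_{s_j}(C_i^j;x,Z,P).$$
We will keep its expectation at $O(R\lambda)$.

### 4.2 Answering Without Seeing All the Depths

Our first tool converts answers that depend on all of $x$ into answers that depend only on its revealed part.

Consider a set of agents, each with between 1 and $2^b$ permitted answers. A *strategy* $\pi=(\pi_i)$ gives each agent a distribution on her permitted answers. Let $\operatorname{TV}(\pi,\pi')$ be the total variation distance, averaged over the agents.

**Lemma 5.** Fix the history before round $j$. Let $\Phi(\pi,x)$ be continuous and convex in $\pi$, with $|\Phi(\pi,x)-\Phi(\pi,x')|\le2\|x-x'\|_\infty$. Then there are strategies $\pi(x)$ such that
$$\Phi(\pi(x),x)\le\min_\pi\Phi(\pi,x)+\lambda\qquad\text{and}\qquad\mathbb E\operatorname{TV}(\pi(x),\bar\pi)\le\lambda.$$
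Here $\bar\pi$ is the conditional expectation of $\pi(x)$ given what is revealed in round $j$.

*Proof.* Let $\bar H(\pi)\le b$ be the average entropy in nats, and put $\eta=\lambda/b$. Let $\pi(x)$ minimize $\Phi(\pi,x)-\eta\bar H(\pi)$. The first claim is immediate.

*Small changes in $x$.* Let $f(\pi)$ be the vector with entries $\sqrt{\pi_{i\mu}}$, where $\mu$ ranges over answers. Its squared norm is taken as an average over agents. Cauchy–Schwarz gives $\operatorname{TV}(\pi,\pi')\le\|f(\pi)-f(\pi')\|$. The inequality $\mathrm{KL}(a\|a')\ge\|\sqrt a-\sqrt{a'}\|_2^2$ gives
$$\bar H\Big(\frac{\pi+\pi'}2\Big)-\frac{\bar H(\pi)+\bar H(\pi')}2\ge\frac14\|f(\pi)-f(\pi')\|^2.$$
Comparing the minimizer with the midpoint shows that the objective at any $\pi'$ exceeds its minimum by at least $\frac\eta2\|f(\pi')-f(\pi(x))\|^2$. Apply this at $x$ and at $x''$, and add the two inequalities. We obtain
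$$\|x-x''\|_\infty\le1/h\ \Longrightarrow\ \|f(\pi(x))-f(\pi(x''))\|^2\le\frac4{\eta h}\le\lambda^2.\tag{5}$$

*Resampling the unrevealed depths.* Let $\nu$ be the law of one depth in $U_{j-1}$, and let $\rho\le1/2$ be its probability of being active. Every value in $\{0,1/h,\dots,1\}$ has probability at least $\rho/(2h)$. We compare two Markov kernels that are reversible for $\nu$.

The kernel $M_1$ performs the revelation of round $j$ and then resamples the depth from its posterior. It stays put with probability at least $1-\beta$ from every state. So its eigenvalues are at least $1-2\beta$.

The kernel $M_2$ moves from $a$ to each adjacent value with probability $\rho/(8h\nu(a))\le1/4$. It is lazy, and hence positive semidefinite. For a real function $\psi$, let $\Sigma$ be the sum of its squared differences between adjacent values. The Dirichlet form of $\psi$ equals $\rho\Sigma/(8h)$, while
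$$\operatorname{Var}_\nu\psi\le\mathbb E_\nu(\psi-\psi(1))^2\le\rho h\Sigma.$$
So the nontrivial eigenvalues of $M_2$ are at most $1-1/(8h^2)\le1-2\beta$.

Thus $M_1\succeq M_2\succeq0$ on $L^2(\nu)$, and the same holds for their tensor powers. Obtain $x'$ and $x''$ from $x$ by applying $M_1$ and $M_2$, respectively, to every coordinate in $U_{j-1}$. Then (5) gives
$$\mathbb E\|f(\pi(x))-f(\pi(x'))\|^2\le\mathbb E\|f(\pi(x))-f(\pi(x''))\|^2\le\lambda^2.$$
Given what is revealed, $x'$ is an independent copy of $x$. By convexity, $\mathbb E\operatorname{TV}(\pi(x),\bar\pi)\le\mathbb E\operatorname{TV}(\pi(x),\pi(x'))\le\lambda$. ∎

### 4.3 Moving the Favorites

Next we show that the favorites can be moved into a random sparse set $W$. The obstacle is that the forbidden set $Z$ may depend on $W$. Lemma 6 handles a fixed $Z$, and Lemma 7 removes the dependence.

**Lemma 6.** Let $\mathcal F$ be a family of subsets of $U$ with $\Pr[U[(1-\delta)q]\in\mathcal F]\ge\gamma>0$. With probability at least $1-(1+\delta)^{-s}/\gamma$, the set $U[q]$ contains all but at most $s$ elements of some member of $\mathcal F$.

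*Proof.* For a nonempty downward-closed family $\mathcal D$, let $\Delta(P)=\min_{Q\in\mathcal D}|P\setminus Q|$. We claim that
$$\mathbb E_{P\sim U[(1-\delta)q]}\,(1+\delta)^{\Delta(P)}\le1/\Pr[U[q]\in\mathcal D].$$
We use induction on $|U|$. Let $a$ and $ua$, with $0\le u\le1$, be the probabilities that $U[q]\in\mathcal D$ given that the last element is absent and present, respectively. The right side is $1/(a(1-q(1-u)))$. By induction, the left side is at most
$$\frac{1-(1-\delta)q+(1-\delta)q\min\{1+\delta,1/u\}}a\le\frac{1+q(1-u)}a.$$
Here we used $\min\{1+\delta,1/u\}\le1+(1+\delta)(1-u)$. This proves the claim.

Now let $\mathcal D$ consist of the sets for which the conclusion of the lemma fails. It is downward closed, and every $P\in\mathcal F$ has $\Delta(P)>s$. Hence $\Pr[U[q]\in\mathcal D]\le(1+\delta)^{-s}/\gamma$. ∎

Call a function $c(Z,P)\in[0,1]$ *regular* if it is nondecreasing in $Z$, nonincreasing in $P$, and depends on $P$ only through $P\setminus Z$. Our costs are regular.

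**Lemma 7.** Let $U\subseteq\mathcal A$ and $W\sim U[\beta]$. Let $Z$ be a random set of at most $z$ alternatives, arbitrarily correlated with $W$. Given both, let $P\sim W[\phi]$, where $(\phi m)^2\le\lambda^2z$. Then there is a random set $Z^+$ with $|Z^+|\le G^{14}z$ such that every regular $c$ satisfies
$$\mathbb E\,c(Z,P)\le\mathbb E\,c(Z^+,P^+)+2\lambda,$$
where $P^+\sim U[(1-\delta)\beta\phi]$ is independent of $Z^+$.

*Proof.* Write $P=W\cap I$, where $I\sim U[\phi]$ is independent of everything else. Let $\xi_Y$ indicate that $Y\in W$. Choose $v$ uniformly from $\{0,\dots,z-1\}$, and a uniformly random $S\subseteq U$ of size $\min\{v,|U|\}$. Put
$$\Lambda=(Z,v,S,W\cap S),\qquad q_Y=\Pr[Y\in W\mid\Lambda].$$
Given $\Lambda$, let $W^*$ contain each $Y$ independently with probability $q_Y$.

*The sample is nearly a product.* Let $a_l$ be the average of $H(\xi_{Y_0}\mid Z,\xi_{Y_1},\dots,\xi_{Y_l})$ over distinct $Y_0,\dots,Y_l\in U$, with $a_l=0$ for $l\ge|U|$. This sequence is nonincreasing and lies in $[0,1]$.

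Consider the KL divergence of the law of $W\cap I$ from that of $W^*\cap I$, both conditioned on $(\Lambda,I)$. By the chain rule, its expectation is
$$\mathbb E\sum_{l=0}^{|I\setminus S|-1}(a_v-a_{v+l})\le\mathbb E\sum_{l=0}^{|I|-1}(a_v-a_{v+l})\le\mathbb E\sum_{l=0}^{|I|-1}\frac lz\le\frac{(\phi m)^2}{2z}.$$
The second inequality holds because $v$ is independent of $I$ and the average over $v$ telescopes. Pinsker's inequality now gives $\mathbb E\,c(Z,P)\le\mathbb E\,c(Z,W^*\cap I)+\lambda$.

*Few marginals are low.* Let $B=\{Y:q_Y<(1-\delta)\beta\}$. The variables $\xi_Y$ are independent, so the sum of their mutual informations with $\Lambda$ is at most the mutual information of $W$ and $\Lambda$. Thus
$$\sum_Y\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(q_Y)\,\|\,\mathrm{Ber}(\beta)\big)\le H(Z)+z\ln2\le2z\ln m\le2zG.$$
Each $Y\in B$ contributes at least $\delta^2\beta/2$, so $\mathbb E|B|\le64G^{12}z$. With probability at least $1-\lambda$, we have $|B|\le64G^{13}z$. In that case put $Z^+=Z\cup B$, and otherwise put $Z^+=Z$.

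Condition on a value of $\Lambda$ for which the first case holds. Outside $Z^+$, the set $W^*\cap I$ has independent elements with probabilities at least $(1-\delta)\beta\phi$. By regularity, the conditional expectation of $c(Z,W^*\cap I)$ is at most that of $c(Z^+,P^+)$. The other case contributes at most $\lambda$. ∎

Now fix the history before round $j$, which also fixes the ballots of that round. They split each class $C_i^{j-1}$ into at most $2^b$ nonempty subclasses $C_{i\mu}$. The corresponding answers $\mu$ are the permitted ones. For a strategy $\pi$ of the majority and a set $V\subseteq U_{j-1}$, define
$$\Phi_V(\pi,x)=\max_{|Z|\le z_j}\frac1{n_2}\sum_{i,\mu}\pi_{i\mu}\,\mathbb E_{P\sim V[\phi_j]}\,c_{s_j}(C_{i\mu};x,Z,P),\qquad\Phi=\mathbb E_{W\sim U_{j-1}[\beta]}\,\Phi_W.$$
The law of $W$ does not depend on $x$. Hence $\Phi$ satisfies the hypotheses of Lemma 5.

We use the following standard consequence of Hoeffding's lemma. Among $M$ averages, each of $N$ independent $[0,1]$-valued variables, the largest one-sided deviation from the mean has expectation at most $\sqrt{(\ln M)/(2N)}$.

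**Lemma 8.** For every $x$, we have $\min_\pi\Phi(\pi,x)\le\Psi_{j-1}(x)+5\lambda$.

*Proof.* Consider the finite zero-sum game in which the maximizer chooses a map $W\mapsto Z$. By the minimax theorem, it suffices to fix a joint law of $(W,Z)$ and then choose one answer for each agent.

Lemma 7 applies by (3), and gives a random set $Z^+$ that does not depend on the agent. Fix an agent $i$ and put
$$\bar c_\mu(Z')=\mathbb E\,c_{s_j}(C_{i\mu};x,Z',P^+),\qquad P^+\sim U_{j-1}[(1-\delta)\beta\phi_j].$$
The expected cost of answer $\mu$ is at most $\mathbb E\,\bar c_\mu(Z^+)+2\lambda$.

Let $Z^*$ be the union of $G^3$ independent copies of $Z^+$, so that $|Z^*|\le z_{j-1}$. For each $\mu$, the average of $\bar c_\mu$ over the copies is at most $\bar c_\mu(Z^*)$. There are at most $2^b$ answers, so Hoeffding's bound gives
$$\min_\mu\mathbb E\,\bar c_\mu(Z^+)\le\mathbb E\min_\mu\bar c_\mu(Z^*)+\lambda.$$

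Fix $Z^*$. Let $v_i$ be the mean of $c_{s_{j-1}}(C_i^{j-1};x,Z^*,P)$ over $P\sim U_{j-1}[\phi_{j-1}]$. By Markov's inequality, this cost is at most $v_i+\lambda$ with probability at least $\lambda/2$. The cost of a class is the minimum of the costs of its subclasses. So for some $\mu$, the family
$$\mathcal F=\{P:c_{s_{j-1}}(C_{i\mu};x,Z^*,P)\le v_i+\lambda\}$$
has probability at least $\lambda2^{-b-1}$.

We have $\phi_{j-1}=(1-\delta)\cdot(1-\delta)\beta\phi_j$ and $(1+\delta)^{G^3}\ge e^{G^2/8}\ge2^{b+1}/\lambda^2$. By Lemma 6, with probability at least $1-\lambda$, the set $P^+$ contains all but $G^3=s_j-s_{j-1}$ elements of some member of $\mathcal F$. Therefore $\bar c_\mu(Z^*)\le v_i+2\lambda$.

Altogether, the best answer of agent $i$ has expected cost at most $\mathbb E\,v_i+5\lambda$. For every $Z^*$, the average of the $v_i$ is at most $\Psi_{j-1}(x)$. ∎

### 4.4 The Adversary

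Put $y_Y=\max\{x_Y-1/2,0\}$. For a planter $i$, call a ranking *proper* if its top $t$ alternatives form the set $S_i$.

**Lemma 9.** The adversary can answer so that:

1. $\mathbb E\,\Psi_R\le9R\lambda$.
2. The final class of each planter contains a proper ranking, and the least value of $\operatorname{inv}(\sigma,y)$ over such rankings has expectation at most $2R\lambda$.
3. For each planter $i$, once all randomness other than $S_i$ is fixed, the transcript is determined by the answers of $i$.

*Proof.* *The majority.* With probability at least $1-\lambda/2$, at least $m/10$ pool alternatives have depth 0. For each $Z$ with $|Z|\le z_0$, at least $m/20$ of them then lie outside $Z$. The set $U_0[\phi_0]$ contains at least $k$ of these, except with probability $e^{-k/4}\le\lambda/2$. A ranking that starts with $k$ of them and is sorted by depth has cost zero. Thus $\mathbb E\,\Psi_0\le\lambda$.

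In round $j$, apply Lemma 5 to $\Phi$, and draw the majority's answers independently from $\bar\pi$. Conditioned on the earlier history,
$$\begin{aligned}\mathbb E\,\Psi_j&\le\mathbb E\,\Phi_{U_j}(\bar\pi,x)+\lambda\\&\le\mathbb E\,\Phi_{U_j}(\pi(x),x)+2\lambda\\&=\mathbb E\,\Phi(\pi(x),x)+2\lambda\\&\le\mathbb E\,\Psi_{j-1}+8\lambda.\end{aligned}$$
The first line is Hoeffding's bound, with at most $2^m$ sets $Z$ and $n_2\ge m^2/2$ agents. The second uses the total variation bound of Lemma 5. The third follows from (4): given $x$, the active parts of $U_j$ and of $U_{j-1}[\beta]$ have the same law. The last uses Lemmas 5 and 8. This proves the first claim.

*The planters.* Initially some proper ranking has $\operatorname{inv}(\sigma,y)=0$, because $y$ vanishes on $\mathcal H$. Treat each planter separately in every round. Permit the answers whose subclass contains a proper ranking. Let the cost of such an answer be the least value of $\operatorname{inv}(\sigma,y)$ over those rankings.

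Apply Lemma 5 to the expected cost, which is linear in her strategy, and answer according to $\bar\pi$. The expected cost grows by at most $2\lambda$ per round. This proves the second claim.

Finally, each agent's answer is a function of the earlier transcript, the revealed depths, the adversary's coins for that agent, and her own set $S_i$ if she has one. The third claim follows by induction on the rounds. ∎

**Lemma 10.** One can choose a random alternative $X$ and, for each planter, a ranking in her final class with consistent utilities, so that the following holds. The planters' expected total utility is at least $n_1/(4t)$ for $X$, and at most $12n_1\,\mathbb E[p(\mathcal H)]/m+1$ for the output $p$.

*Proof.* Draw $X$ uniformly from $\mathcal H$, independently of everything else. Let $Q_i$ be a uniformly random $2t$-element subset of $\mathcal H$ containing $S_i\cup\{X\}$. Given the adversary's randomness, $Q_i$ is a uniformly random $2t$-element superset of $S_i$ in $\mathcal H$.

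Let $E_i$ be the union of all top-$t$ sets that are contained in $Q_i$ and belong to a ranking in the final class of $i$. Then $S_i\subseteq E_i$.

Condition on $Q_i$ and on all of the adversary's randomness other than $S_i$. Then $S_i$ is a uniformly random $t$-element subset of $Q_i$. By Lemma 9(3), $E_i$ takes at most $2^{bR}$ values. Hence
$$\Pr[\,|E_i|\le3t/2\,]\le2^{bR}(3/4)^t\le1/2.$$
Now condition on $Q_i$, on all of the adversary's randomness, and on $X\notin S_i$. Then $X$ is uniform on $Q_i\setminus S_i$. It follows that $\Pr[X\in E_i]\ge1/4$.

If $X\in E_i$, give planter $i$ a ranking that witnesses this. Otherwise give her a proper ranking from her class. In both cases, let her have utility $1/t$ for each of her top $t$ alternatives. This proves the first bound.

Her utility for $p$ is at most $p(Q_i)/t$. Since $|\mathcal H|-t\ge m/4$, we have $\mathbb E\,p(Q_i\setminus S_i)/t\le4\,\mathbb E\,p(\mathcal H)/m$.

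We have $n_1\ge m^{3/2}$. By a Chernoff bound, every alternative lies in at most $2n_1t/|\mathcal H|$ of the sets $S_i$, except with probability $me^{-\sqrt m/3}\le1/n_1$. Thus $\mathbb E\sum_ip(S_i)/t\le8n_1\,\mathbb E\,p(\mathcal H)/m+1$. Adding the two estimates proves the second bound. ∎

**Remark 1.** Make all $m^2$ agents planters, and let each answer according to a fixed proper ranking. The proof of Lemma 10 then shows that, for large $m$ and $30bR\le m$, every $(R,b)$-protocol has utilitarian distortion $\Omega(m/(bR))$. So the uniform lottery is optimal up to logarithmic factors when $b$ and $R$ are polylogarithmic, in line with [MSW20].

### 4.5 Putting the Two Worlds Together

*Proof of Theorem 2.* Run the adversary of Lemma 9, and let $p$ be the output. Let $\mathcal I$ be the set of inactive alternatives.

*The metric world.* Give each majority agent a ranking in her class that minimizes $\operatorname{inv}(\sigma,x)$. The average of these minima is at most $\Psi_R$, and $\operatorname{inv}(\sigma,y)\le\operatorname{inv}(\sigma,x)$. Give the planters the rankings of Lemma 9(2).

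Apply Lemma 4 with $y$, and then with $x$. In the second application, bound each planter's largest inversion by 1. We obtain
$$\mathbb E\,p(\mathcal I)\le18DR\lambda,\qquad\mathbb E\,p(\mathcal H)\le2D\,(9R\lambda+n_1/n).\tag{6}$$

*The utilitarian world.* Let $Z$ consist of the $z_R$ most likely alternatives under $p$. Every other alternative has probability at most $1/z_R$. Draw $P\sim U_R[\phi_R]$. For each majority agent $i$, there are two cases.

- If $c_{s_R}(C_i^R;x,Z,P)=1$, give her any ranking in her class, and utility $1/m$ for every alternative. The expected fraction of such agents is at most $9R\lambda$.
- Otherwise, give her a ranking $\sigma$ that attains the cost, and utility $1/k$ on $T(\sigma)$. Her utility for $p$ is at most $\big(p(P\setminus\mathcal I)+s_R/z_R\big)/k$.

The history determines $p$. Given the history, each member of $U_R$ is active with odds $\beta^R:1$, and $\mathcal I\subseteq U_R$. Therefore
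$$\mathbb E\,p(P\setminus\mathcal I)=\phi_R\beta^R\,\mathbb E\,p(\mathcal I)\le\frac{80k}m\,\mathbb E\,p(\mathcal I).$$
By (3) and (6), the majority's expected total utility for $p$ is $O(nDR\lambda/m)$.

Give the planters the rankings and utilities of Lemma 10. Since $n_1/n\le2\sqrt\lambda$, the bounds in (6) show that their expected total utility for $p$ is also $O(nDR\lambda/m)$. On the other hand, $\mathbb E\,\mathsf{SW}(X)\ge n\sqrt\lambda/(24bR)$.

Every ranking that we chose lies in its agent's class, so the protocol outputs $p$ on the resulting profile. Its utilitarian distortion is therefore at least
$$\frac{\mathbb E\,\mathsf{SW}(X)}{\mathbb E\,\mathsf{SW}(p)}=\Omega\!\left(\frac{m\sqrt G}{DbR^2}\right)=\Omega\!\left(\frac{m^{1+1/(200R)}}{DbR^2}\right).\qquad∎$$

**Corollary 1.** Fix constants $D>3$ and $c\ge3$. Consider protocols with $b\le\log^cm$ and metric distortion at most $D$. Take the worst case over $n$, and let $m\to\infty$.

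1. For every fixed $R\ge3$, the optimal utilitarian distortion lies between $m^{1+1/(200R)-o(1)}$ and $m^{1+8/R+o(1)}$.
2. Utilitarian distortion $O(m\log^{11}m)$ is achievable in $\lceil\log m/\log\log m\rceil$ rounds. For every constant $c'$, utilitarian distortion $O(m\log^{c'}m)$ requires $\Omega(\log m/\log\log m)$ rounds.

*Proof.* The upper bounds follow from Theorem 1, and the first lower bound follows from Theorem 2. For the second, let $R\le a\log m/\log\log m$, where $a>0$ is a small constant. Then $m^{1/(100R)}\ge(\log m)^{1/(100a)}$. So Theorem 2 applies and gives $\Omega\big(m(\log m)^{1/(200a)-c-2}\big)$. This exceeds $m\log^{c'}m$ by an unbounded factor when $a$ is small enough. ∎

## 5 Discussion

With short deterministic ballots, each distortion world has a trivial near-optimal rule. Serving both at once costs a factor of $m^{\Theta(1/R)}$ for fixed $R$. The exact constant in this exponent remains open. So does the tradeoff for longer ballots, where the target is the $\tilde O(\sqrt m)$ guarantee of Truncated Harmonic.

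Theorem 2 needs deterministic elicitation. With random questions, one can announce a random dictator's top choice, and then ask a random agent to run the Truncated Harmonic draw with that alternative as the cutoff. This takes two rounds and $O(\log m)$ bits. The analysis in [GLS23] then gives constant metric distortion and $\tilde O(\sqrt m)$ utilitarian distortion.

Our proof also uses the fact that ballots are ordinal, because it assigns utilities only after the transcript is fixed. We do not know whether the same dependence on $R$ holds when ballots may depend on utilities.
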